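\documentclass[reqno,12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ed}{\mathrm d}
\newcommand{\ex}{\mathrm e}
\newcommand{\fr}{f_{\rm r}}
\newcommand{\fc}{f_{\rm c}}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\PP}{\mathcal P}

\begin{document}
\title[Sharp degrees for stabilization to trajectories]{Sharp polynomial degrees for local stabilization to trajectories by bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study scalar parabolic equations with a polynomial reaction of degree~$p$ and a polynomial convection velocity of degree~$n$, near a trajectory which is bounded together with its gradient. In every dimension we find all such nonlinearities for which smooth perturbations, small in~$H^1_0$, can be driven exponentially to zero by uniformly bounded finite-dimensional controls. In dimension three, for a reaction which is not absorbing, an $H^1$ estimate valid from the initial time holds exactly when $p\le5$ and $n\le2$, while decay in~$L^2$ holds exactly when $p\le\max\{5,n+2\}$. The positive results use an internal Riccati feedback. The counterexamples apply to internal and to boundary controls.
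\end{abstract}

\maketitle
{\tiny\tableofcontents}

\section{Introduction}
Let $\Omega\subset\R^d$ be a smooth bounded domain with boundary~$\Gamma$. We are concerned with the controlled systems
\begin{align}
\p_ty-\Delta y+f(y,\nabla y)+\textstyle\sum_{i=1}^Mu_i\Phi_i&=0,& y|_\Gamma&=g,\label{sys-i}\\
\p_ty-\Delta y+f(y,\nabla y)&=0,& y|_\Gamma&=g+\textstyle\sum_{i=1}^Mu_i\Psi_i,\label{sys-b}
\end{align}
with actuators $\Phi_i\in L^\infty(\Omega)$ or $\Psi_i\in C(\Gamma)$, and with
\[
f(y,\nabla y)=\fr(y)+\fc(y)\cdot\nabla y,
\]
where $\fr\colon\R\to\R$ and $\fc\colon\R\to\R^d$ are polynomials. Put $p=\max\{1,\deg\fr\}$ and $n=\max\{0,\deg\fc\}$. The reaction is called \emph{absorbing} if $p\ge3$ is odd and the leading coefficient of~$\fr$ is positive. We fix a solution $\hat y\in C([0,+\infty)\times\overline\Omega)$ of the uncontrolled system, with $\hat y$ and~$\nabla\hat y$ bounded. We write $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$.

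Given two normed spaces $X,Y$ and a rate $\lambda>0$, we ask for constants $\epsilon,C>0$ with the following property. For each $z_0\in C_c^\infty(\Omega)$ with $|z_0|_X<\epsilon$ there is a control such that the solution issued from $\hat y(0)+z_0$ is global and
\begin{equation}\label{goal}
|u(t)|\le C,\qquad |y(t)-\hat y(t)|_Y^2\le C\ex^{-\lambda t}|z_0|_X^2,\qquad t\ge0.
\end{equation}

Phan and Rodrigues~\cite{PR}, following the approach of~\cite{BRS}, obtained~\eqref{goal} with $X=Y=V$ by a Riccati feedback acting in an arbitrary open set $\omega\subseteq\Omega$. For $d=3$ they checked their assumption on the nonlinearity when $p\le5$ and $n\le2$. They report that they could not check it for a reaction of degree six, and that their arguments require changes for $d\ge4$; see~\cite[Section~6]{PR}. Semiglobal results for suitable classes of nonlinearities were found later, see~\cite{Rod,KRW}. Here we determine which degrees are possible, whatever the feedback.

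We call $(X,Y)$ \emph{admissible} if, for every~$\lambda$ and every nonempty open~$\omega$, the internal feedback of~\cite{PR} achieves~\eqref{goal}. We call it \emph{forbidden} if \eqref{goal} fails for every~$\lambda$ and every finite family of actuators, in both~\eqref{sys-i} and~\eqref{sys-b}. Theorem~\ref{T:VV} shows that $(V,V)$ is admissible if
\begin{equation}\label{cond-VV}
(d-2)\max\{p-1,2n\}\le4,\qquad\mbox{or}\qquad \fr\mbox{ is absorbing and }p\ge2n+1,
\end{equation}
and is forbidden otherwise. Hence, for $d=3$ and without absorption, the range in~\cite{PR} cannot be enlarged.

A larger range appears if the $V$-norm is allowed to be large during an initial layer. Theorem~\ref{T:VH} shows that $(V,H)$ is admissible if one of the conditions
\begin{equation}\label{cond-VH}
\fr\mbox{ is absorbing};\qquad p\le n+1;\qquad (d-2)(p-1)\le4;\qquad d=3\mbox{ and }p=n+2
\end{equation}
holds. The decay then also holds in $V\cap L^\infty$ for $t\ge1$. If none of them holds, perturbations which tend to zero in~$V$ blow up in times which tend to zero, under any uniformly bounded controls. For instance, if $d=3$ then $(V,H)$ is forbidden for $f=y^6$ and for $f=y^6+y^3\p_1y$, and it is admissible for $f=y^6+y^4\p_1y$. Theorem~\ref{T:X} gives the corresponding answer for $X=H^s$, $0<s<\frac d2$, and for $X=L^r$, $2\le r<\infty$.

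The mechanism is as follows. A bump of height~$A$ needs a time of order~$A^{1-p}$ to blow up. In that time it diffuses over a length $A^{(1-p)/2}$ and it is sheared, in one direction, over a length~$A^{n+1-p}$. So it survives only if it fills a certain box, and the least squared $V$-norm of such a bump is $A^2$ times the capacity of the box. For $d=3$ and $p=n+3\ge6$ the box is a needle of length~$A^{-2}$, whose capacity is of order $A^{-2}/\log A$. In that case stabilization fails by a logarithm.

For $\fc=0$ and no control, the critical Lebesgue exponent is classical~\cite{Wei,BC}, and well-posedness in the critical Morrey space is due to Blatt and Struwe~\cite{BS}. Our norm~\eqref{Morrey} is an anisotropic version of theirs. For model convective equations, the role of the threshold $p=n+1$ in the blow-up of large solutions is known from~\cite{LPSS,AE}. We have not found in the literature the effect of convection on data which are small in a given Sobolev norm, which is what decides~\eqref{cond-VH}. Our blow-up proof uses rescaled test functions, as in~\cite{MP}. Lemma~\ref{L:disp} follows an idea of Silvestre~\cite{Sil}, who combined velocity averaging~\cite{LPT}, De Giorgi iteration and anisotropic scaling for inviscid conservation laws; see also~\cite{SS}, and~\cite{TT} for averaging with diffusion. We need a version with a source which is uniform as the viscosity vanishes in some directions, and we prove it in full.

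Section~\ref{S:set} fixes the setting and Section~\ref{S:disp} contains the local estimate. The counterexamples are in Section~\ref{S:obs}, and the closed-loop system is studied in Section~\ref{S:loop}. Conditions~\eqref{cond-VH} and~\eqref{cond-VV} are derived in Sections~\ref{S:spaces} and~\ref{S:VV}. Section~\ref{S:ex} gives examples.

\medskip\noindent
{\em Notation.} We set $m=p-1$ and $F(k)=\int_0^k\fc$, and $|\cdot|_\infty$ is the supremum norm. On~$V$ we use $|v|_V=|\nabla v|_{L^2}$. For system~\eqref{sys-b}, $|y-\hat y|_V$ is to be read as the $H^1(\Omega)$-norm. Perturbations are extended by zero, and $H^s=H^s(\R^d)$. The letters $c,C$ denote positive constants. They may depend on $f$, $\Omega$, $\hat y$, the feedback and the bound on the controls, but never on~$z_0$ or on the height~$A$.

\section{The setting}\label{S:set}
\subsection{Solutions}
By a solution on~$[t_1,t_2]$ we mean a function $y\in C([t_1,t_2]\times\overline\Omega)$ which satisfies
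\begin{equation}\label{eq-y}
\p_ty-\Delta y+\fr(y)+\nabla\cdot F(y)=h
\end{equation}
in distributions, with $h$ bounded.

\begin{definition}
Let $R\ge1+|\hat y|_\infty$. A solution is an $R$-\emph{solution} if $|h|\le R$ in~$\Omega$ and $|y|\le R$ on~$\Gamma$.
\end{definition}

The solutions in~\eqref{goal} are $R$-solutions for some~$R$ independent of~$z_0$. By interior regularity, $\p_ty$ and~$\nabla^2y$ belong to $L^2_{\rm loc}((t_1,t_2]\times\Omega)$. Thus we may use the chain rule and compare~$y$ with smooth sub- and supersolutions. Functions of~$y$ which vanish near $[-R,R]$ have compact support in~$\Omega$ and produce no boundary terms.

\subsection{The feedback}
We take the following linear result from~\cite[Theorem~3.12, Section~3.4, Lemma~3.14, and Corollary~3.16]{PR}.

\begin{proposition}\label{P:lin}
For each $\lambda>0$ and each nonempty open $\omega\subseteq\Omega$ there are finitely many bounded actuators supported in~$\omega$, and operators $\KK(t)$ with range in their span and uniformly bounded in $\mathcal L(H,L^\infty)$, such that the evolution family~$S(t,s)$ of
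\[
\p_tv-\Delta v+\fr'(\hat y)v+\nabla\cdot(\fc(\hat y)v)+\KK v=0,\qquad v|_\Gamma=0,
\]
satisfies $|S(t,s)|_{\mathcal L(H)}\le C\ex^{-\frac\lambda2(t-s)}$ for $t\ge s\ge0$.
\end{proposition}

No other property of~$\KK$ will be used. The \emph{closed-loop system} for $z=y-\hat y$ is
\begin{equation}\label{eq-z}
\p_tz-\Delta z+\fr(y)-\fr(\hat y)+\nabla\cdot(F(y)-F(\hat y))=h\coloneqq-\KK z,\qquad z|_\Gamma=0.
\end{equation}
For $z(0)=z_0\in C_c^\infty(\Omega)$, the usual local theory gives a unique maximal solution, which can be continued as long as it is bounded. On compact time intervals it is continuous up to~$\Gamma$, and $\p_tz$ and~$\nabla^2z$ are square integrable. If $m=n=0$ then \eqref{eq-z} is linear, and $(H,H)$ and $(V,V)$ are admissible by Proposition~\ref{P:lin} and~\cite[Theorem~5.2]{PR}. From now on we suppose that
\[
N\coloneqq\max\{m,n\}\ge1.
\]

We also recall two standard estimates. Let $a,b$ be bounded, let $0<T\le1$, and let $v$ be a weak solution on $(s,s+T)$ of
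\begin{equation}\label{eq-lin}
\p_tv-\Delta v+av+\nabla\cdot(bv)+\KK v=G_0+\nabla\cdot G,\qquad v|_\Gamma=0.
\end{equation}
The energy estimate bounds $|v(t)|_H$, hence $|\KK v|_\infty$. Then~\cite[Chapter~III, Sections~7--8]{LSU} gives
\begin{align}
|v|_\infty&\le C\left(|v(s)|_\infty+|G_0|_\infty+|G|_\infty\right),\label{L1}\\
|v(s+T)|_\infty+|v|_{L^2((s,s+T),V)}&\le C_T|v(s)|_H\qquad\mbox{if }(G_0,G)=0,\label{L2}
\end{align}
where the constants depend on $(a,b)$ only through $|a|_\infty$ and~$|b|_\infty$. Notice that $z$ solves~\eqref{eq-lin} with zero right-hand side and with coefficients bounded in terms of~$|z|_\infty$.

\subsection{The boxes associated with the nonlinearity}
Write $\fc(k)=\sum_{j=0}^nb_jk^j$. Apply the Gram--Schmidt procedure to $b_n,\dots,b_1$, discarding dependent vectors, and complete the result to an orthonormal basis of~$\R^d$. We work in these coordinates. The components $f_{{\rm c},i}$ then have degrees
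\[
n=n_1\ge n_2\ge\dots\ge n_d\ge0,\qquad\mbox{and the positive }n_i\mbox{ are pairwise distinct}.
\]
Here a constant component, possibly zero, has $n_i=0$.

To lengths $\ell_i>0$ and a point $x_0\in\R^d$ we associate the box and the weight
\[
Q=x_0+\prod_{i=1}^d(-\ell_i,\ell_i),\qquad w_Q(x)=\prod_{i=1}^d\frac1{\ell_i\cosh((x_i-x_{0,i})/\ell_i)}.
\]
They satisfy
\begin{equation}\label{weight}
\textstyle\int_{\R^d}w_Q=\pi^d,\qquad|\p_iw_Q|\le\ell_i^{-1}w_Q,\qquad|\p_i^2w_Q|\le\ell_i^{-2}w_Q,\qquad w_Q\ge c|Q|^{-1}\mbox{ in }Q.
\end{equation}

\begin{definition}
We say that $f$ is \emph{explosive} if $m>n$ and $\fr$ is not absorbing. In that case we set
\[
\alpha_i=\min\{m-n_i,\tfrac m2\},\qquad\mbox{so that}\quad0<\alpha_1\le\dots\le\alpha_d.
\]
We denote by $Q_A(x_0)$ the box with center~$x_0$ and $\ell_i=A^{-\alpha_i}$, and we define
\begin{equation}\label{Morrey}
|z_0|_\MM^2=\sup_{A\ge1,\ x_0\in\R^d}\ \frac1{A^2|Q_A(x_0)|}\int_{Q_A(x_0)}z_0^2\,\ed x.
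\end{equation}
If $f$ is not explosive we set $|z_0|_\MM=|z_0|_H$. In both cases $|z_0|_H\le C|z_0|_\MM$.
\end{definition}

\section{A local estimate for large solutions}\label{S:disp}
The next lemma says that a bump which fills only a small part of its box loses height.

\begin{lemma}\label{L:disp}
There is $\delta=\delta(f,d)>0$ with the following property. Let $A\ge8R$ and $0<\tau\le A^{-m}$. Let $Q$ be the box with center $x_0\in\Omega$ and
\[
\ell_i=\max\{A^{n_i}\tau,\tau^{\frac12}\}.
\]
If $y$ is an $R$-solution on $[t_0-\tau,t_0]$ with $|y|\le4A$, and if
\[
\left|\{x\in Q\cap\Omega\mid|y(t,x)|>\tfrac A4\}\right|\le\delta|Q|\qquad\mbox{for all }t\in[t_0-\tau,t_0],
\]
then $|y(t_0,x_0)|\le\frac A2$.
\end{lemma}

\begin{proof}
Since $-y$ solves an equation of the same type, it suffices to bound~$y$ from above. We proceed in four steps.

\smallskip\noindent
Step 1: {\em rescaling.} The function $v(t,x)=A^{-1}y(t_0+\tau t,x_0+(\ell_ix_i)_i)$ solves, for $-1<t<0$,
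\[
\p_tv+a(v)\cdot\nabla v-\sum_i\nu_i\p_i^2v=G,\qquad a_i(k)=\frac\tau{\ell_i}f_{{\rm c},i}(Ak),\qquad\nu_i=\frac\tau{\ell_i^2}\le1.
\]
Here $|v|\le4$, $|G|\le C$, and the coefficients of the polynomials~$a_i$ are bounded by~$C$. In this proof the constants depend only on~$(f,d)$. Let $I=\{i\mid\nu_i<1\}$. For $i\in I$ we have $\ell_i=A^{n_i}\tau$ and $n_i\ge1$, so $a_i$ has the same leading coefficient as~$f_{{\rm c},i}$.

The operator $L_k=\p_t+a(k)\cdot\nabla-\sum\nu_i\p_i^2$ has the symbol
\[
P(k,\xi)=\mathrm i\Bigl(\xi_0+\sum_{i=1}^da_i(k)\xi_i\Bigr)+\sum_{i=1}^d\nu_i\xi_i^2,\qquad\xi\in\R^{1+d}.
\]
Let $\|P\|$ be the largest modulus of its coefficients as a polynomial in~$k$. The real part gives $|\xi_i|\le\|P\|^{1/2}$ for the spatial indices $i\notin I$. Next look at the coefficients of~$k^{n_i}$, $i\in I$, in decreasing order of degree, and finally at the constant coefficient. This triangular system gives $|\xi|\le C(\|P\|+\|P\|^{1/2})$. Hence $\|P\|\ge c|\xi|$ for $|\xi|\ge1$.

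Put $\bar n=\max\{n,1\}$. By the Remez inequality, the set of $k\in(0,1)$ with $|P|\le\varepsilon\|P\|$ has measure at most $C\varepsilon^{1/\bar n}$. Since $|\Lambda+P|^2\ge\Lambda^2+|P|^2$, a dyadic decomposition yields
\begin{equation}\label{nondeg}
\int_0^1\frac{\Lambda^2}{|\Lambda+P(k,\xi)|^2}\,\ed k\le C\Bigl(\frac\Lambda{|\xi|}\Bigr)^{1/\bar n},\qquad\Lambda>0,\quad|\xi|\ge1.
\end{equation}

\smallskip\noindent
Step 2: {\em the localized kinetic equation.} We have $|v|\le\frac18$ on the rescaled boundary. So all the functions below, which vanish where $v\le\frac14$, can be extended by zero to $x\in\R^d$. Let $Z_r=(-r,0)\times(-r,r)^d$. Fix $r\in[\frac12,1]$ and $\frac14\le\kappa<\kappa+2\theta\le\frac12$, and put
\[
U=|\{v>\kappa\}\cap Z_r|,\qquad U'=|\{v>\kappa+2\theta\}\cap Z_{r-\theta}|.
\]
Take a smooth cutoff $0\le\varphi\le1$ on $\{t\le0\}$, supported in $(-r,0]\times(-r,r)^d$ and equal to~$1$ on~$Z_{r-\theta}$, whose derivatives of order $j\le2$ are bounded by~$C\theta^{-j}$. Write $e=\sum\nu_i|\p_iv|^2$. Testing the equation with $(v-\kappa)_+\varphi^2$, and moving the derivatives in the remaining terms onto~$\varphi^2$, we find
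\begin{equation}\label{energy}
\int\varphi^2(v-\kappa)_+^2\big|_{t=0}\,\ed x+\iint_{\{v>\kappa\}}\varphi^2e\,\ed x\,\ed t\le C\theta^{-2}U.
\end{equation}

For $k\in J=(\kappa+\theta,\kappa+2\theta)$ let $\chi=1_{\{v>k\}}$. By the chain rule,
\[
L_k\chi=G\delta_{k=v}+\p_k(e\,\delta_{k=v}).
\]
Therefore $\tilde\chi=1_{\{t<0\}}\varphi^2\chi$ solves $L_k\tilde\chi=\mu_0+\p_k\mu_1$ in $\R^{1+d}\times J$, where
\begin{align*}
\mu_1&=1_{\{t<0\}}\varphi^2e\,\delta_{k=v},\\
\mu_0&=1_{\{t<0\}}\Bigl(\chi L_k\varphi^2+\bigl(\varphi^2G-4\textstyle\sum_i\nu_i\varphi\,\p_i\varphi\,\p_iv\bigr)\delta_{k=v}\Bigr)-\varphi^2\chi\,\delta_{t=0}.
\end{align*}
By~\eqref{energy}, Young's inequality, and $\chi\le\theta^{-2}(v-\kappa)_+^2$, both measures have total variation at most~$C\theta^{-3}U$. Moreover $|\tilde\chi|_{L^2}^2\le U$.

\smallskip\noindent
Step 3: {\em averaging.} Take $0\le\psi\in C_c^\infty(J)$ with $\int\psi=1$, $\psi\le C\theta^{-1}$ and $|\psi'|\le C\theta^{-2}$. The average $\rho=\int\psi\tilde\chi\,\ed k$ satisfies $|\rho|_{L^1}\le U$, and $\rho=1$ on a set of measure at least~$U'$. For every $\Lambda>0$, its Fourier transform in $(t,x)$ is
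\[
\hat\rho=\int\frac{\Lambda\psi}{\Lambda+P}\,\widehat{\tilde\chi}\,\ed k+\left[\int\frac\psi{\Lambda+P}\,\hat\mu_0(\ed k)-\int\p_k\Bigl(\frac\psi{\Lambda+P}\Bigr)\hat\mu_1(\ed k)\right].
\]
For $j\ge1$ we use this identity, with $\Lambda=2^{2j/3}$, to split the Littlewood--Paley piece of~$\rho$ at frequencies $|\xi|\sim2^j$ as $\rho_j'+\rho_j''$, where $\rho_j''$ comes from the bracket. By~\eqref{nondeg}, the Cauchy--Schwarz inequality and Plancherel's identity,
\[
|\rho_j'|_{L^2}^2\le C\theta^{-2}2^{-j/(3\bar n)}U.
\]
For each~$k$, the function $(\Lambda+P)^{-1}=\int_0^\infty\ex^{-s(\Lambda+P)}\ed s$ is the Fourier transform of a positive measure of mass~$\Lambda^{-1}$. Its $k$-derivative is $-\mathrm i\sum_ia_i'(k)\xi_i(\Lambda+P)^{-2}$. After localization to $|\xi|\sim2^j$, this derivative has a kernel with $L^1$-norm at most $C2^j\Lambda^{-2}=C2^{-j/3}$. Thus
\[
|\rho_j''|_{L^1}\le C\theta^{-5}2^{-j/3}U.
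\]
The low-frequency part $\rho-\sum_{j>j_0}(\rho_j'+\rho_j'')$ is bounded by $C2^{(d+1)j_0}U$. Suppose $U>0$ and take the largest $j_0\ge0$ for which this bound is at most~$\frac13$. Where $\rho=1$, one of the sums $\sum_{j>j_0}\rho_j'$ and $\sum_{j>j_0}\rho_j''$ has modulus at least~$\frac13$. Chebyshev's inequality gives
\begin{equation}\label{gain}
U'\le C\theta^{-5}U^{1+\gamma_0},\qquad\gamma_0=\tfrac1{3\bar n(d+1)}.
\end{equation}
If $U=0$, or if there is no such~$j_0$, then \eqref{gain} follows from $U'\le U$.

\smallskip\noindent
Step 4: {\em iteration.} Let $\kappa_j=\frac12-2^{-j-2}$, $\theta_j=2^{-j-4}$, $r_0=1$ and $r_{j+1}=r_j-\theta_j$. The numbers $U_j=|\{v>\kappa_j\}\cap Z_{r_j}|$ satisfy $U_0\le2^d\delta$ and $U_{j+1}\le C2^{5j}U_j^{1+\gamma_0}$. For small~$\delta$ this forces $U_j\to0$. Hence $v\le\frac12$ in~$Z_{7/8}$, and $v(0,0)\le\frac12$ by continuity.
\end{proof}

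\section{Obstructions to stabilization}\label{S:obs}
\subsection{Blow-up}
If $f$ is explosive then, after replacing $y$ by~$-y$ if necessary, the leading coefficient of~$\fr$ is negative. We adopt this normalization whenever we use the next result.

\begin{proposition}\label{P:blow}
Let $f$ be explosive and let $R$ be given. There are $K,A_0>0$ with the following property. Suppose that $A\ge A_0$, that the closure of the concentric double $2Q$ of $Q=Q_A(x_0)$ lies in~$\Omega$, and that
\[
z_0\ge0,\qquad\frac1{|Q|}\int_Qz_0\,\ed x\ge KA.
\]
Then no $R$-solution with $y(0)=\hat y(0)+z_0$ exists on $[0,A^{-m}]$. If $p$ is even, the same holds for all solutions with $h=0$ in~$2Q$, with no bound on $h$ or~$y|_\Gamma$.
\end{proposition}

\begin{proof}
Suppose that such a solution exists. We claim that, for some $c_0>0$,
\begin{equation}\label{source}
h-\fr(y)\ge2c_0|y|^p-C\qquad\mbox{in }(0,A^{-m})\times2Q.
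\end{equation}
This is clear for even~$p$. For odd~$p$, let $T_0^{-1}=R+\max_{|k|\le R+1}|\fr(k)|$. Comparison with $-R-t/T_0$ gives $y\ge-R-1$ for $t\le T_0$. So \eqref{source} holds once $A_0^{-m}\le T_0$.

Let $0\le\Theta\le1$ be a cutoff supported in~$2Q$ and equal to~$1$ on~$Q$, obtained by rescaling a fixed one. Put $\phi=\Theta^{2p}/\int\Theta^{2p}$ and $Y(t)=\int y\phi\,\ed x$. We have $1+2\alpha_i\le p$, $n_i+1+\alpha_i\le p$, and $1\le n_i+1\le p-1$. Hence, by Young's inequality,
\[
|y\Delta\Theta^{2p}|+|F(y)\cdot\nabla\Theta^{2p}|\le CA^p\bigl(1+|y/A|^{p-1}\bigr)\Theta^{2p-2}\le c_0|y|^p\Theta^{2p}+CA^p1_{2Q}.
\]
Testing~\eqref{eq-y} with~$\phi$ and using Jensen's inequality, we obtain
\[
Y'\ge c_0|Y|^p-CA^p,\qquad Y(0)\ge2^{-d}KA-R.
\]
For large~$K$ it follows that $Y'\ge\frac{c_0}2Y^p$. Then $Y$ blows up no later than $\frac2{c_0m}Y(0)^{-m}<A^{-m}$, a contradiction.
\end{proof}

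\subsection{Growth of the $H^1$-norm}
The second obstruction is the formation of a steep front. We detect the front indirectly: Lemma~\ref{L:disp} forces a bump to lose height quickly, and this requires a large dissipation.

\begin{proposition}\label{P:infl}
Suppose that $(d-2)n>2$ and $m<2n$. Let $R$ be given, and fix $\gamma$ with $\max\{\frac2{d-2},m-n\}<\gamma<n$. For all large~$A$ there is $z_0\in C_c^\infty(\Omega)$ with
\[
|z_0|_V^2=cA^{2-(d-2)\gamma}
\]
such that every $R$-solution on $[0,A^{-n-\gamma}]$ with $y(0)=\hat y(0)+z_0$ satisfies
\[
\sup_{0<t<A^{-n-\gamma}}|y(t)-\hat y(t)|_{H^1(\Omega)}^2\ge cA^{n-\gamma}|z_0|_V^2.
\]
In particular, $(V,V)$ is forbidden.
\end{proposition}

\begin{proof}
Put $\ell=A^{-\gamma}$ and $\tau=A^{-n-\gamma}$. Then $\tau A^m\to0$, and the boxes of Lemma~\ref{L:disp} have $\ell_1=\ell$. Fix $x_*\in\Omega$ and a smooth function $0\le\phi\le1$, supported in the unit ball, with $\phi(x)=1$ for $|x|\le\frac12$. For a small $\varepsilon>0$, to be chosen independently of~$A$, let
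\[
z_0(x)=A\phi\bigl(\tfrac{x-x_*}{\varepsilon\ell}\bigr).
\]
Choose $C_1$ with $R+\max_{|k|\le2A}|\fr(k)|\le C_1A^p$, and take $A>8R$ so large that $C_1A^p\tau\le\frac A4$. Comparison with $\pm(\frac32A+C_1A^pt)$ gives $|y|\le2A$ on~$[0,\tau]$.

Let $Q$ be any of the boxes in Lemma~\ref{L:disp}. Put $\eta(y)=(|y|-\frac A8)_+^2$ and $E(t)=\int\eta(y)w_Q\,\ed x$. The flux $q_i(y)=\int_0^y\eta'f_{{\rm c},i}$ satisfies $|q_i|\le CA^{n_i}\eta$. By the convexity of~$\eta$ and~\eqref{weight},
\[
E'\le C\sum_i(\ell_i^{-2}+A^{n_i}\ell_i^{-1})E+CA^{p+1}\le C\tau^{-1}E+CA^{p+1}.
\]
Initially $\eta(y)$ is supported in the slab $|x_1-x_{*,1}|\le\varepsilon\ell_1$, so $E(0)\le C\varepsilon A^2$. Hence $E\le CA^2(\varepsilon+\tau A^m)$ on~$[0,\tau]$. For small~$\varepsilon$ and large~$A$, Lemma~\ref{L:disp} applies at every point, and $|y(\tau)|\le\frac A2$ in~$\Omega$.

Now consider the level $k(t)=\frac34A-C_1A^pt\ge\frac A2$. The convection term integrates to zero against $(y-k)_+$, and $h-\fr(y)-k'\ge0$. Therefore
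\[
\frac{\ed}{\ed t}\int(y-k)_+^2\,\ed x\ge-2\int_{\{y>k\}}|\nabla y|^2\,\ed x.
\]
The integral on the left is at least $cA^2\ell^d$ at $t=0$, and it vanishes at $t=\tau$. So at some time
\[
\int_{\{y>k\}}|\nabla y|^2\,\ed x\ge cA^2\ell^d\tau^{-1}=cA^{n-\gamma}A^2\ell^{d-2}.
\]
On $\{y>k\}$ we have $z=y-\hat y\ge1$, hence $|\nabla y|^2\le2|\nabla z|^2+Cz^2$. Since $|z_0|_V^2$ is a constant multiple of $A^2\ell^{d-2}$, the result follows.
\end{proof}

\begin{remark}
If $m-n\le\frac2{d-2}$ we may take $\gamma$ close to~$\frac2{d-2}$. The supremum in Proposition~\ref{P:infl} then tends to infinity while $|z_0|_V\to0$.
\end{remark}

\section{Local stabilization of the closed-loop system}\label{S:loop}
\subsection{Two differential inequalities}
\begin{lemma}
Let $z$ solve~\eqref{eq-z}, and let $0<w\in C^2(\overline\Omega)$. Let $\eta(t,k)$ be locally of class~$C^{1,1}$, convex in~$k$ for $|k|\le|z(t)|_\infty$, with $\eta(t,0)=\eta_k(t,0)=0$. Put $q=\int_0^z\eta_k(t,k)\fc(\hat y+k)\,\ed k$. Then, with $\eta$ and its derivatives evaluated at~$(t,z)$,
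\begin{equation}\label{entropy}
\begin{split}
\frac{\ed}{\ed t}\int_\Omega\eta w&\le\int_\Omega(\eta\Delta w+q\cdot\nabla w)\\
&\quad+\int_\Omega\Bigl(\eta_t+\eta_k\bigl(h-\fr(y)+\fr(\hat y)\bigr)+C|z\eta_k|(1+|z|)^{n-1}\Bigr)w,
\end{split}
\end{equation}
where $C$ does not depend on $(\eta,w)$. Furthermore, with $\varkappa=\max\{m,2n\}$,
\begin{equation}\label{H1}
\frac{\ed}{\ed t}|z|_V^2+|\Delta z|_H^2\le C|z|_V^2+C\int_\Omega|z|^\varkappa|\nabla z|^2.
\end{equation}
\end{lemma}

\begin{proof}
We have
\[
\eta_k\nabla\cdot(F(y)-F(\hat y))=\nabla\cdot q+\Bigl(\eta_k\,(\fc(y)-\fc(\hat y))-\int_0^z\eta_k(t,k)\fc'(\hat y+k)\,\ed k\Bigr)\cdot\nabla\hat y.
\]
By convexity, $|\eta_k(t,k)|\le|\eta_k(t,z)|$ for $k$ between $0$ and~$z$. So the last term is bounded by $C|z\eta_k|(1+|z|)^{n-1}$. Testing~\eqref{eq-z} with~$\eta_kw$ gives~\eqref{entropy}, since $\eta$, $\eta_k$ and~$q$ vanish on~$\Gamma$.

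Next, test~\eqref{eq-z} with $-2\Delta z$ and integrate the reaction term by parts. We use
\begin{align*}
|\nabla(\fr(y)-\fr(\hat y))|&\le C(1+|z|^m)(|\nabla z|+|z|),\\
|\nabla\cdot(F(y)-F(\hat y))|&\le C(1+|z|^n)(|\nabla z|+|z|).
\end{align*}
The left-hand side of~\eqref{H1} is then at most $C\int(1+|z|^\varkappa)(|\nabla z|^2+z^2)$. We conclude by the Poincar\'e inequality, applied to $z$ and to~$|z|^{1+\varkappa/2}$.
\end{proof}

\subsection{The initial layer}
\begin{proposition}\label{P:layer}
There are $T_1\in(0,1]$ and $\epsilon>0$ such that, if $z_0\in C_c^\infty(\Omega)$ and $|z_0|_\MM\le\epsilon$, the solution of~\eqref{eq-z} exists on $[0,T_1]$ and satisfies there
\begin{equation}\label{layer}
|z(t)|_H\le C|z_0|_H,\qquad|z(t)|_\infty\le Ct^{-1/N}.
\end{equation}
\end{proposition}

\begin{proof}
It suffices to prove~\eqref{layer} as long as the solution exists. Let $R=1+|\hat y|_\infty$. Once the first bound is known on an interval, $y$ is an $R$-solution there, provided $\epsilon$ is small. We distinguish three cases.

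\smallskip\noindent
Case 1: {\em $f$ is explosive.} The bound $|z|^m\le C/t$ is not integrable in time, so we cancel the reaction with a time-dependent entropy. Fix $K\ge1$ such that
\[
2|z||\fr(y)-\fr(\hat y)|+2Cz^2(1+|z|)^{n-1}\le K(z^2+|z|^{m+2}),
\]
with $C$ as in~\eqref{entropy}, and set
\[
\eta(t,k)=k^2-Kt|k|^{m+2},\qquad\theta=\tfrac1{K(m+2)(m+1)},\qquad T_1=\theta(8R)^{-m}.
\]
For $t|k|^m\le\theta$ we have $\eta_{kk}\ge1$, $\frac12k^2\le\eta\le k^2$ and $|\eta_k|\le2|k|$. As long as $t|z(t)|_\infty^m\le\theta$ and $t\le T_1$, inequality~\eqref{entropy} gives
\begin{equation}\label{entropy2}
\frac{\ed}{\ed t}\int_\Omega\eta w\le C\int_\Omega\eta\Bigl(w+|\Delta w|+\sum_it^{-n_i/m}|\p_iw|\Bigr)+C|z|_H^2\int_\Omega w.
\end{equation}
With $w=1$ we obtain $|z(t)|_H\le C|z_0|_H$.

Suppose that $t|z(t)|_\infty^m$ reaches~$\theta$ for the first time at some $t_0\le T_1$. Put $A=|z(t_0)|_\infty$, so that $t_0=\theta A^{-m}$ and $A\ge8R$. Choose $x_0$ with $|z(t_0,x_0)|=A$, and take $w=w_{Q_A(x_0)}$ in~\eqref{entropy2}. Since $n_i<m$,
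\[
\int_0^{t_0}\bigl(A^{2\alpha_i}+t^{-n_i/m}A^{\alpha_i}\bigr)\ed t\le C\bigl(A^{2\alpha_i-m}+A^{\alpha_i+n_i-m}\bigr)\le C.
\]
By Gronwall's inequality, and by tiling $\R^d$ with translates of~$Q_A(x_0)$, we get
\[
\int z(t)^2w\le C\int z_0^2w+C|z_0|_H^2\le CA^2\epsilon^2,\qquad t\le t_0.
\]

We apply Lemma~\ref{L:disp} with $\tau=\frac{t_0}2$. On $[\frac{t_0}2,t_0]$ we have $|y|\le2A+R\le4A$. The lengths in that lemma lie between $\frac\theta2A^{-\alpha_i}$ and~$A^{-\alpha_i}$. Moreover $|y|>\frac A4$ implies $|z|>\frac A8$, so this happens on a fraction at most~$C\epsilon^2$ of the box. For small~$\epsilon$ we obtain $|z(t_0,x_0)|\le\frac A2+\frac A8$, a contradiction. Thus $t|z(t)|_\infty^m<\theta$ for $t\le T_1$.

\smallskip\noindent
Case 2: {\em $m>n$ and $\fr$ is absorbing.} Take $T_1=1$. Here
\[
z(\fr(y)-\fr(\hat y))\ge c|z|^{m+2}-Cz^2.
\]
So \eqref{entropy}, with $\eta=k^2$ and $w=1$, gives the first bound. The second follows by comparing $y$ with $\pm Kt^{-1/m}$ for large~$K$.

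\smallskip\noindent
Case 3: {\em $m\le n$.} Take $T_1=1$, and let $\varsigma_\pm$ be the sign of $f_{{\rm c},1}(k)$ as $k\to\pm\infty$. We use~\eqref{entropy} with $\eta=k_\pm^2$ and $w_\pm=\ex^{-L\varsigma_\pm x_1}$. The flux satisfies $\varsigma_\pm q_1\ge cz_\pm^{n+2}-Cz_\pm^2$, hence
\[
\frac{\ed}{\ed t}\int z_\pm^2w_\pm\le(C-cL)\int z_\pm^{n+2}w_\pm+C_L|z|_H^2,
\]
with $c,C$ independent of~$L$. Taking $L$ large and adding the two inequalities gives the first bound.

For the second, let $B=Kt^{-1/n}\ex^{L(D+\varsigma_\pm x_1)}$, where $D=\sup_\Omega|x_1|$. Then $B\ge K$ and $B^n\ge K^n/t$. For large~$K$, the left-hand side of~\eqref{eq-y} evaluated at~$\pm B$, and multiplied by~$\pm1$, is at least
\[
-\tfrac1{nt}B-L^2B+(cL-C)B^{n+1}.
\]
This exceeds~$R$ if we choose first~$L$ and then~$K$ large. Comparison gives $\pm y\le B$.
\end{proof}

\subsection{Exponential decay}
\begin{theorem}\label{T:basin}
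There is $\epsilon>0$ such that, if $z_0\in C_c^\infty(\Omega)$ and $|z_0|_\MM\le\epsilon$, the solution of~\eqref{eq-z} is global and
\begin{align*}
|z(t)|_H&\le C\ex^{-\frac\lambda2t}|z_0|_H,&&t\ge0,\\
|z(t)|_V+|z(t)|_\infty&\le C\ex^{-\frac\lambda2t}|z_0|_H,&&t\ge T_1.
\end{align*}
In particular, the control is uniformly bounded.
\end{theorem}

\begin{proof}
On $[\frac{T_1}2,T_1]$ we have $|z|\le C$. Hence \eqref{L2} gives $|z(T_1)|_\infty\le C|z_0|_H$.

If $|z(s)|_\infty$ is small, then \eqref{L1} and a continuity argument show that the solution exists on $[s,s+1]$, with $|z|\le C|z(s)|_\infty\le1$. There $z-S(\cdot,s)z(s)$ solves the linearized closed-loop system with zero initial datum and with a right-hand side satisfying $|G_0|+|G|\le Cz^2$. By~\eqref{L1},
\[
|z(s+1)-S(s+1,s)z(s)|_\infty\le C|z(s)|_\infty^2.
\]
Proposition~\ref{P:lin} and~\eqref{L2} give $|S(s+j,s)|_{\mathcal L(L^\infty)}\le C\ex^{-\lambda j/2}$ for integers $j\ge0$. So the numbers $a_j=\ex^{\lambda j/2}|z(T_1+j)|_\infty$ satisfy
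\[
a_j\le C_2a_0+C\sum_{i<j}\ex^{-\lambda i/2}a_i^2,
\]
as long as the preceding ones are small. For small~$a_0$, induction gives $a_j\le2C_2a_0$ for all~$j$. This proves global existence and the estimates in $H$ and~$L^\infty$.

Finally let $t\ge T_1$. On $[t-\frac{T_1}2,t]$ we have $|z|\le C$. By~\eqref{L2}, $|z(t')|_V\le C|z(t-\frac{T_1}2)|_H$ at some time~$t'$ of this interval. Inequality~\eqref{H1} carries the bound to time~$t$.
\end{proof}

\begin{remark}
The constants do not depend on~$|z_0|_\infty$, so the estimates pass to limits in~$H$ of such smooth data. Indeed, the solutions are locally equicontinuous for $t>0$ by the De Giorgi--Nash estimate. By~\eqref{layer}, $\fr(y)$ and~$F(y)$ are bounded in $L^1(\Omega)$ by the integrable function $Ct^{-1+1/N}$, so any limit solution attains its initial datum weakly. We do not discuss uniqueness for unbounded data.
\end{remark}

\section{The admissible spaces of perturbations}\label{S:spaces}
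Proposition~\ref{P:blow} and Theorem~\ref{T:basin} reduce the problem to the size of averages over the boxes~$Q_A$. For explosive~$f$, let $\sigma\colon[0,d]\to\R$ be the function which is affine between consecutive integers and satisfies
\[
\sigma(0)=0,\qquad\sigma(j)=\alpha_1+\dots+\alpha_j,\quad j=1,\dots,d.
\]
We call $\beta\in(0,d)$ a \emph{corner} if $\beta$ is an integer and $\alpha_\beta<\alpha_{\beta+1}$. We put $\PP(A)=A^{\sigma(\beta)}\log(\ex A)$ if $\beta$ is a corner, and $\PP(A)=A^{\sigma(\beta)}$ otherwise.

\begin{lemma}\label{L:cap}
Let $0<s<\frac d2$, $\beta=d-2s$, $A\ge1$, and $Q=Q_A(x_0)$. Then
\[
\frac1{|Q|}\int_Qv^2\,\ed x\le C\PP(A)|v|_{H^s}^2\qquad\mbox{for all }v\in H^s.
\]
Conversely, fix a ball~$B$ with center~$x_0$. For all large~$A$ there is $0\le v_A\in C_c^\infty(B)$ with $\frac1{|Q|}\int_Qv_A\,\ed x\ge1$ and $|v_A|_{H^s}^2\le C\PP(A)^{-1}$.
\end{lemma}

\begin{proof}
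Let $\mu$ be the normalized Lebesgue measure on~$Q$, and let $\ell_i=A^{-\alpha_i}$. The $\mu$-measure of a ball of radius~$\rho$ is at most $\prod_i\min\{1,\rho/\ell_i\}$. It is comparable to this product if the center lies in~$Q$. The kernel $\mathcal G$ of $(1-\Delta)^{-s}$ is positive and at most $C|x|^{-\beta}$, and it is at least $c|x|^{-\beta}$ for $|x|\le2\sqrt d$. Hence $\mathcal G*\mu\le C\mathcal I$ in~$\R^d$ and $\mathcal G*\mu\ge c\mathcal I$ in~$Q$, where
\[
\mathcal I=\int_0^\infty\rho^{-\beta}\prod_{i=1}^d\min\{1,\rho/\ell_i\}\,\frac{\ed\rho}\rho.
\]
Integrals of this kind are familiar from~\cite{Fal}. Put $\ell_0=\infty$ and $\ell_{d+1}=0$. For $\ell_{i+1}<\rho<\ell_i$, the density with respect to $\ed\rho/\rho$ is $\rho^{i-\beta}/(\ell_1\cdots\ell_i)$. It is a positive power of~$\rho$ for $i>\beta$ and a negative power for $i<\beta$. Its maximum, attained at $\rho=\ell_{\lfloor\beta\rfloor+1}$, is~$A^{\sigma(\beta)}$. If $\beta$ is an integer, the density is constant on an interval of logarithmic length $(\alpha_{\beta+1}-\alpha_\beta)\log A$. So $\mathcal I$ is comparable to~$\PP(A)$.

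By Schur's test, $|v\mu|_{H^{-s}}^2\le C\mathcal I\int v^2\,\ed\mu$. Together with $\int v^2\,\ed\mu\le|v|_{H^s}|v\mu|_{H^{-s}}$, this proves the first statement. For the second, the positive function $2(c\mathcal I)^{-1}\mathcal G*\mu$ is at least~$2$ on~$Q$, and its squared $H^s$-norm is at most $C\mathcal I^{-1}$. We multiply it by a fixed cutoff in~$B$, equal to~$1$ near~$x_0$, and mollify.
\end{proof}

\begin{theorem}\label{T:X}
If $f$ is not explosive, then $(H,H)$ is admissible. If $f$ is explosive, the following holds.
\begin{itemize}
\item[(i)] For $2\le r<\infty$, the pair $(L^r,H)$ is admissible if $r\ge\sigma(d)$, and is forbidden otherwise.
\item[(ii)] For $0<s<\frac d2$ and $\beta=d-2s$, the pair $(H^s,H)$ is admissible if $\sigma(\beta)<2$, or if $\sigma(\beta)=2$ and $\beta$ is not a corner. It is forbidden otherwise.
\end{itemize}
In the forbidden cases, for every~$R$ there are smooth perturbations, tending to zero in the given norm, for which the existence times of all $R$-solutions tend to zero.
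\end{theorem}

\begin{proof}
In each admissible case $|z_0|_\MM\le C|z_0|_X$. For (i) this is H\"older's inequality, because $|Q_A|=2^dA^{-\sigma(d)}$. For (ii) it follows from Lemma~\ref{L:cap}, because $\PP(A)\le CA^2$. So Theorem~\ref{T:basin} applies.

In the other cases we use Proposition~\ref{P:blow} with $z_0=KAv_A$ and $A\to\infty$. For (i), let $0\le v_A\le1$ be a cutoff equal to~$1$ on~$Q_A$ and supported in~$2Q_A$. Then $|z_0|_{L^r}\le CA^{1-\sigma(d)/r}\to0$. For (ii), take $v_A$ from Lemma~\ref{L:cap}. Then $|z_0|_{H^s}^2\le CA^2/\PP(A)\to0$.
\end{proof}

\begin{theorem}\label{T:VH}
The pair $(V,H)$ is admissible if one of the conditions~\eqref{cond-VH} holds, and then the estimates of Theorem~\ref{T:basin} hold for $|z_0|_V$ small. Otherwise it is forbidden, by blow-up as in Theorem~\ref{T:X}.
\end{theorem}

\begin{proof}
The first two conditions in~\eqref{cond-VH} describe the nonexplosive nonlinearities, so we may suppose that $f$ is explosive. If $d\le2$, then $V\hookrightarrow L^r$ for all finite~$r$, and Theorem~\ref{T:X}(i) applies. If $d\ge3$ we use Theorem~\ref{T:X}(ii) with $\beta=d-2$.

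Let $d=3$, so that $\sigma(\beta)=\alpha_1$. If $m\le4$, then $\alpha_1\le\alpha_2\le2$. So either $\alpha_1<2$ or $\alpha_1=\alpha_2=2$, and the pair is admissible. If $m\ge5$ there are three possibilities.
\begin{itemize}
\item For $m-n=1$ we have $\alpha_1=1$, and the pair is admissible.
\item For $m-n=2$ we have $\alpha_1=2$. Since $n_2<n$, we also have $\alpha_2\ge\frac52$. Thus $\beta$ is a corner and the pair is forbidden.
\item For $m-n\ge3$ we have $\alpha_1\ge\frac52$, and the pair is forbidden.
\end{itemize}

Let $d\ge4$. If $m\le2$, all the $\alpha_i$ equal~$\frac m2$, and the criterion reads $(d-2)m\le4$. If $m\ge3$, then $n_2\le m-2$, so $\sigma(\beta)\ge\alpha_1+\alpha_2\ge1+\frac32$. The pair is then forbidden, and indeed $(d-2)m>4$.
\end{proof}

\begin{remark}
For even~$p$, the blow-up statements in Theorems~\ref{T:X} and~\ref{T:VH} need no bound on the controls, provided these act on~$\Gamma$ or outside a fixed ball. This follows from the last part of Proposition~\ref{P:blow}. For odd~$p$, and in Proposition~\ref{P:infl}, our proofs do use the bound.
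\end{remark}

\section{Stabilization to trajectories in the $V$-norm}\label{S:VV}
We first treat strong absorption. The next lemma includes the borderline $m=2n$, with no condition on the size of the coefficients.

\begin{lemma}\label{L:abs}
Let $\fr$ be absorbing and $m\ge2n$. Then the solutions in Proposition~\ref{P:layer} satisfy $|z(t)|_V\le C|z_0|_V$ for $t\le T_1$.
\end{lemma}

\begin{proof}
Step 1: {\em removing the reaction.} For each~$x$, let $\zeta$ solve
\[
\p_t\zeta+\fr(\hat y+\zeta)-\fr(\hat y)=0,\qquad\zeta(0)=z_0.
\]
Since $\fr'\ge-C$, we have $|\zeta|\le C|z_0|$. By absorption, $|\zeta|\le Ct^{-1/m}$. Differentiating in~$x$ gives
\[
|\p_t\nabla\zeta+\fr'(\hat y+\zeta)\nabla\zeta|\le C|\zeta|(1+|\zeta|)^{m-1}\le Ct^{-1+1/m}|z_0|.
\]
Hence $|\nabla\zeta|\le C(|\nabla z_0|+|z_0|)$ and $|\zeta(t)|_V\le C|z_0|_V$. The difference $e=z-\zeta$ solves
\begin{equation}\label{eq-e}
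\p_te-\Delta e+ae+\nabla\cdot(be)=\Delta\zeta+G_0,\qquad e|_\Gamma=0,\qquad e(0)=0.
\end{equation}
Here $a$ and~$b$ are the averages of $\fr'$ and~$\fc$ between $\hat y+\zeta$ and~$y$, and $G_0=h-\nabla\cdot(F(\hat y+\zeta)-F(\hat y))$. From~\eqref{layer} and $2n\le m$ we get
\[
a\ge-C,\qquad|b|\le Ct^{-\frac12},\qquad|G_0|_H\le Ct^{-\frac12}|z_0|_V.
\]
Thus every solution of the differential equation in~\eqref{eq-e} which vanishes on~$\Gamma$ satisfies
\begin{equation}\label{en-e}
\frac{\ed}{\ed t}|e|_H^2+|e|_V^2\le\frac Ct|e|_H^2+C|z_0|_V^2.
\end{equation}

\smallskip\noindent
Step 2: {\em the homogeneous equation.} Let $E(t,s)$ be the evolution family of the left-hand side of~\eqref{eq-e}. We claim that $|E(t,s)|_{\mathcal L(H)}\le C$ for $0\le s\le t\le T_1$. For $s\ge\frac t2$ this is the energy estimate.

Let $s<\frac t2$ and $v=E(\cdot,s)v(s)$. By Kato's inequality, the extension of~$|v|$ by zero satisfies, weakly in~$\R^d$,
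\[
\p_t|v|-\Delta|v|+\nabla\cdot(b|v|)\le C|v|.
\]
Let $Q$ be the cube with center~$x_0$ and all $\ell_i=t^{1/2}$. Since $t^{-1/2}\int_0^t|b(t')|_\infty\,\ed t'\le C$, the bounds~\eqref{weight} give
\[
\int|v(t')|w_Q\le C\int|v(s)|w_Q,\qquad s\le t'\le t.
\]
On $(\frac t2,t)\times Q$ the coefficients of the inequality for~$|v|$ are bounded after parabolic rescaling. Moser's local $L^1$--$L^\infty$ estimate for subsolutions therefore yields $|v(t,x_0)|\le C\int|v(s)|w_Q$. As a function of~$x_0$, the right-hand side is a convolution of $|v(s)|$ with a kernel of bounded integral. The claim follows from Young's inequality.

\smallskip\noindent
Step 3: {\em conclusion.} Let $t_j=2^{-j}t$ and $e_j=e(t_j)-E(t_j,t_{j+1})e(t_{j+1})$. Inequality~\eqref{en-e}, applied on $(t_{j+1},t_j)$ with zero initial datum, gives $|e_j|_H^2\le Ct_j|z_0|_V^2$. Since $e(t)=\sum_{j\ge0}E(t,t_j)e_j$, we obtain $|e(t)|_H^2\le Ct|z_0|_V^2$.

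Using~\eqref{en-e} again, $\int_0^t|e|_V^2\le Ct|z_0|_V^2$. So $|z(t')|_V\le C|z_0|_V$ for some $t'\in(\frac t2,t)$. On $(t',t)$ we have $|z|^\varkappa=|z|^m\le C/t$, and \eqref{H1} gives $|z(t)|_V\le C|z(t')|_V$.
\end{proof}

\begin{theorem}\label{T:VV}
The pair $(V,V)$ is admissible if \eqref{cond-VV} holds, and is forbidden otherwise.
\end{theorem}

\begin{proof}
Suppose that \eqref{cond-VV} holds. Then one of the conditions~\eqref{cond-VH} holds. By Theorem~\ref{T:VH}, it remains to bound $|z(t)|_V$ for $t\le T_1$. Under the second alternative in~\eqref{cond-VV} this is Lemma~\ref{L:abs}. Under the first we have $(d-2)\varkappa\le4$, and the H\"older and Sobolev inequalities give
\[
\int_\Omega|z|^\varkappa|\nabla z|^2\le C|z|_V^\varkappa|\Delta z|_H^2.
\]
While $|z|_V$ is small, \eqref{H1} becomes $\frac{\ed}{\ed t}|z|_V^2\le C|z|_V^2$. A continuity argument gives $|z(t)|_V\le C|z_0|_V$ on~$[0,T_1]$.

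Suppose now that \eqref{cond-VV} fails. If $m<2n$, then $(d-2)n>2$ and Proposition~\ref{P:infl} applies. If $m\ge2n$, then $(d-2)m>4$ and $\fr$ is not absorbing. So $f$ is explosive, all the $\alpha_i$ equal~$\frac m2$, and $\sigma(d-2)>2$. By Theorem~\ref{T:X}, even $(V,H)$ is forbidden.
\end{proof}

\section{Examples in dimension three}\label{S:ex}
The table lists, for $d=3$, the values $s\in(0,\frac32)$ and $r\in[2,\infty)$ for which $(H^s,H)$ and $(L^r,H)$ are admissible. The last two columns say whether $(V,H)$ and $(V,V)$ are admissible.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c|c|c}
f(y,\nabla y)&(\alpha_1,\alpha_2,\alpha_3)&H^s&L^r&(V,H)&(V,V)\\\hline
-y^5+y^2\p_1y&(2,2,2)&s\ge1&r\ge6&\mbox{yes}&\mbox{yes}\\
y^6&(\frac52,\frac52,\frac52)&s\ge\frac{11}{10}&r\ge\frac{15}2&\mbox{no}&\mbox{no}\\
y^6+y^3\p_1y&(2,\frac52,\frac52)&s>1&r\ge7&\mbox{no}&\mbox{no}\\
y^6+y^4\p_1y&(1,\frac52,\frac52)&s\ge\frac45&r\ge6&\mbox{yes}&\mbox{no}\\
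y^6+y^4\p_1y+y^3\p_2y&(1,2,\frac52)&s\ge\frac34&r\ge\frac{11}2&\mbox{yes}&\mbox{no}\\
y^8+y^6\p_1y&(1,\frac72,\frac72)&s\ge\frac67&r\ge8&\mbox{yes}&\mbox{no}
\end{array}
\]
The first row is the endpoint of the range in~\cite{PR}, and the second is the degree left untreated in~\cite[Example~6.3]{PR}. In the third, the critical index is $s=1$ and it is excluded by the logarithm. In the last, $(V,H)$ is admissible although $(L^6,H)$ is forbidden. Hence Theorem~\ref{T:VH} cannot be deduced from a theory in Lebesgue spaces and the Sobolev embedding.

\end{document}
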